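\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathscr F}
\newcommand{\Q}{\mathscr Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\Wn}{\widehat W_n}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Central Limit Theorems and Sharp Rates for the Empirical\\
1-Wasserstein Distance Between Distinct Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distance of order one is the training loss of Wasserstein GANs and a common tool for comparing two samples. Its plug-in estimator obeys a central limit theorem on the line but, to our knowledge, none was available for overlapping densities in any dimension $d\geqslant2$. This paper provides such theorems. First, we show that the $1$-Lipschitz discriminators can be replaced, with no approximation error, by a class that is locally no larger than the convex functions of $d-1$ variables. Then, we obtain a limit law centered at the population distance for $d\leqslant4$, as soon as some optimal plan moves only a mass $O(r^\alpha)$ by less than $r$, with $\alpha>d-2$. The dimension cannot be raised and the threshold cannot be lowered. For separated supports and $d\geqslant6$, the sharp rate is $n^{-2/(d-1)}$, which improves on the known bound $n^{-2/d}$. Finally, for smooth densities that cross transversally on a bounded domain, the estimator is asymptotically normal in the plane, and its worst-case rate for $d\geqslant3$ is $n^{-3/(2d)}$ up to logarithms.
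\end{abstract}

\section{Introduction}

The Wasserstein distance of order one, also called the earth mover's distance, has long been used to compare images and point clouds \citep{rubner}. It gained a new audience with Wasserstein GANs \citep[WGANs,][]{arjovsky}, where it serves both to train generative models and to score them. In these applications the distributions are known only through samples, so the reported distance is a random quantity whose error should be assessed.

Formally, let $\mu$ and $\nu$ be probability measures on $\R^d$ with finite first moment, and write $\mu f=\int f\dd\mu$. By Kantorovich--Rubinstein duality \citep{villani},
\begin{equation}\label{eq:dual}
W_1(\mu,\nu)=\min_{\pi}\int\|x-y\|\,\pi(\dd x,\dd y)=\max_{f}\,(\mu f-\nu f),
\end{equation}
where $\pi$ ranges over the couplings (or plans) of $\mu$ and $\nu$, and $f$ over the $1$-Lipschitz functions (or discriminators). The plug-in estimator is $W_1(\mu_n,\nu)$ or $W_1(\mu_n,\nu_n)$, where $\mu_n$ and $\nu_n$ are empirical measures of size $n$. When $\mu=\nu$ is uniform on a cube, its error is of order $\sqrt{(\log n)/n}$ for $d=2$ \citep{akt} and $n^{-1/d}$ for $d\geqslant3$ \citep{dudley}. Uniformly over all pairs, no estimator improves on the latter rate by more than a logarithm \citep{nwr}.

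More can be expected when $\mu\neq\nu$. For the quadratic cost, \citet{chizat} obtained the rate $n^{-2/d}$ for $d\geqslant5$. \citet{manole} extended it to smooth costs, which covers $W_1$ when the supports are separated. Their matching lower bound needs a cost that is curved in every direction, and the Euclidean norm is not. As for limit laws, they are known for $W_1$ on the line \citep{bgm} and on finite spaces \citep{sommerfeld}. The general theory of \citet{hkms} applies to $W_1$ when one support is sufficiently low-dimensional, or when the supports are separated and $d\leqslant3$. The theorems of \citet{bl} and \citet{bgl} hold in every dimension, but they concern strictly convex costs and are centered at the expectation of the estimator. For lack of a limit law, inference on $W_1$ has been carried out after smoothing the measures \citep{goldfeld} or approximating the discriminators by neural networks \citep{imaizumi}.

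This leaves the question of whether $\sqrt n\,(W_1(\mu_n,\nu)-W_1(\mu,\nu))$ has a limit law for overlapping densities, even in the plane. The obstacle is that the $1$-Lipschitz functions do not form a Donsker class when $d\geqslant2$. Our approach resembles the analysis of WGANs by \citet{bst}. These authors replace the Lipschitz class by a smaller one, whose empirical process converges faster, and pay for it with an approximation term. In their Section~3.3, they use an optimal coupling and a separating hyperplane to show that affine discriminators are almost optimal when two convex supports are small compared with their distance. We use the fact that, for any pair of measures, the part of an optimal plan that moves can be cut into pieces of this kind. On each piece, the values of the discriminator on a separating surface are all that matters. Our contributions are as follows.
\begin{enumerate}[$(i)$]
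\item We build a reduced class of discriminators, defined on pairs $(x,y)$, that controls the estimation error with no approximation term. Its local entropy is of order $\varepsilon^{-(d-1)/2}$ (Section~\ref{sec:framework}).
\item Under a margin condition on the length of the displacements, we derive rates in every dimension and a central limit theorem for $d\leqslant4$. For separated supports, the exponent $2/d$ improves to $2/(d-1)$ (Section~\ref{sec:asymptotic}).
\item We deduce the margin condition from an assumption on the densities alone. This gives asymptotic normality and confidence intervals for overlapping densities in the plane (Section~\ref{sec:overlap}).
\item We show that all our exponents are optimal, and that the central limit theorem can fail in every dimension $d\geqslant5$ (Section~\ref{sec:lower}).
\end{enumerate}
Short proofs follow their statements, and the longer ones are deferred to the Appendix.

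\section{The empirical Wasserstein distance}\label{sec:framework}

This section fixes the notation, introduces the reduced discriminators, and bounds their empirical process.

\subsection{Notation and definitions}

Throughout, $d\geqslant2$, $n\geqslant2$, and $\mu$ and $\nu$ have finite moments of order $d+3$. Their supports need not be bounded. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for open balls, $e_1$ for the first basis vector, and $|A|$ for the Lebesgue measure of a set $A$. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $\mu$, $\nu$, and the constants in the assumptions.

We set $W=W_1(\mu,\nu)$. The measures $\mu_n$ and $\nu_n$ are built from independent i.i.d.\ samples of size $n$ drawn from $\mu$ and $\nu$. The symbol $\Wn$ stands either for $W_1(\mu_n,\nu)$ (one-sample case) or for $W_1(\mu_n,\nu_n)$ (two-sample case), and all results apply to both.

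Let $\F$ be the set of $1$-Lipschitz functions on $\R^d$ that vanish at $0$. By the Arzel\`a--Ascoli theorem, it is compact for the norm $\|f\|_*=\sup_x|f(x)|/(1+\|x\|)^2$. The set of optimal discriminators
\[
\F^\star=\{f\in\F:\mu f-\nu f=W\}
\]
is nonempty and compact. By \eqref{eq:dual}, if $f\in\F^\star$ and $\pi$ is an optimal plan, then
\begin{equation}\label{eq:slack}
f(x)-f(y)=\|x-y\|\quad\text{on the support of }\pi.
\end{equation}
Our main assumption says that little mass travels a short distance.

\begin{assumption}[Margin]\label{ass:margin}
There exist $\alpha>0$ and an optimal plan $\pi$ such that, for all $r>0$,
\[
\int(1+\|x\|)^{d+1}\,\one_{\{\|x-y\|\leqslant r\}}\,\pi(\dd x,\dd y)\leqslant Cr^\alpha.
\]
\end{assumption}

The weight plays no role when $\mu$ has bounded support. Optimal plans for $W_1$ are usually not unique, and one suitable plan is enough. The assumption holds for every $\alpha$ when the supports are at positive distance. It also holds for every $\alpha$ when $\nu$ is a nontrivial translate of $\mu$, since a linear discriminator shows that the translation is optimal. If $\mu$ has a bounded density and $\nu$ is its image under $x\mapsto sx$, with $s>0$ and $s\neq1$, then the discriminator $\pm\|x\|$ shows that it holds with $\alpha=d$. Section~\ref{sec:overlap} treats pairs for which no optimal plan is explicit.

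\subsection{A smaller class of discriminators}

For $k\geqslant0$, let $\Q_k$ be the partition of $\R^d$ into half-open dyadic cubes of side $2^{-k}$, and let $r_k=4\sqrt d\,2^{-k}$. A cube $Q\in\Q_k$ with center $z_Q$ lies strictly inside the sphere $S_Q$ with center $z_Q$ and radius $r_k/4$. For $f\in\F$, set
\[
T_Qf(x)=\min_{h\in S_Q}\big[f(h)+\|x-h\|\big].
\]
This is the largest $1$-Lipschitz function that agrees with $f$ on $S_Q$. The level of a pair $(x,y)$ is
\[
\kappa(x,y)=\min\{k\geqslant0:\|x-y\|\geqslant r_k/2\},
\]
with $\kappa(x,x)=\infty$. For $x\neq y$, we define $Tf(x,y)=T_Qf(x)$, where $Q$ is the cube of $\Q_{\kappa(x,y)}$ that contains $x$. We also set $Tf(x,x)=f(x)$. Our reduced class is $\{Tf:f\in\F\}$.

\begin{lemma}\label{lem:sandwich}
For all $f\in\F$ and $x,y\in\R^d$, one has $f(x)\leqslant Tf(x,y)\leqslant f(y)+\|x-y\|$.
\end{lemma}

\begin{proof}
We may take $x\neq y$. The first inequality holds because $f$ is $1$-Lipschitz. For the second, let $k=\kappa(x,y)$ and let $Q\in\Q_k$ contain $x$. Then $\|x-z_Q\|\leqslant r_k/8$ and $\|y-z_Q\|\geqslant3r_k/8$, so the segment $[x,y]$ meets $S_Q$ at some point $h$. Hence
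\[
Tf(x,y)\leqslant f(h)+\|x-h\|\leqslant f(y)+\|h-y\|+\|x-h\|=f(y)+\|x-y\|.\qedhere
\]
\end{proof}

Fix an optimal plan $\pi$, chosen as in Assumption~\ref{ass:margin} when this assumption is in force. On an enlarged probability space, $\mu_n$ is the first marginal of an empirical measure $\pi_n$ of $\pi$, and $\nu_n$ is the second marginal of an independent copy $\pi_n'$. With $\Delta(x,y)=\|x-y\|$, let
\[
H_n(f)=\begin{cases}(\pi_n-\pi)(Tf)&\text{in the one-sample case},\\
(\pi_n-\pi)(Tf)-(\pi_n'-\pi)(Tf-\Delta)&\text{in the two-sample case}.\end{cases}
\]

\begin{proposition}\label{prop:reduction}
Let $\hat f_n\in\F$ be an optimal discriminator for $\Wn$. Almost surely,
\[
\max_{f\in\F^\star}H_n(f)\leqslant\Wn-W\leqslant H_n(\hat f_n).
\]
Moreover, for $f\in\F^\star$, $H_n(f)$ equals $(\mu_n-\mu)f$ in the one-sample case and $(\mu_n-\mu)f-(\nu_n-\nu)f$ in the two-sample case.
\end{proposition}

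\begin{proof}
By Lemma~\ref{lem:sandwich}, $\mu_nf\leqslant\pi_n(Tf)$ and $\nu_nf\geqslant\pi_n'(Tf-\Delta)$. Since $\pi\Delta=W$, this gives $\mu_nf-\nu_nf-W\leqslant H_n(f)$ for all $f\in\F$. For $f\in\F^\star$, all these inequalities are equalities by \eqref{eq:slack}. The claims follow. In the one-sample case, replace $\nu_n$ by $\nu$ and $\pi_n'$ by $\pi$.
\end{proof}

The reduced class depends on neither $n$ nor the data, and it is used only in the analysis. The estimator remains the ordinary plug-in distance.

\subsection{Some properties of the reduced class}

We write $\mathscr N(\varepsilon,\mathscr U)$ for the $\varepsilon$-covering number of a class $\mathscr U$ in the supremum norm.

\begin{lemma}\label{lem:entropy}
For $Q\in\Q_k$, let $\mathscr U_Q$ be the class of functions $2^k(T_Qf-f(z_Q))$, $f\in\F$, restricted to $Q$. These functions are bounded by $3\sqrt d$, and $\log\mathscr N(\varepsilon,\mathscr U_Q)\leqslant C\varepsilon^{-(d-1)/2}$ for all $\varepsilon>0$.
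\end{lemma}

Lipschitz functions have entropy exponent $d$. Separating $Q$ from $S_Q$ makes $T_Qf$ semiconcave and halves the exponent, as in \citet{manole}. The further gain of one dimension comes from the fact that $T_Qf$ is determined by its values on the boundary of $Q$. This step is inspired by the lower complexity adaptation of \citet{hsm}, although here neither measure has a low-dimensional support.

For $Q\in\Q_k$, let $A_Q=\{(x,y):x\in Q,\ \kappa(x,y)\geqslant k\}$ and $m_Q=\pi(A_Q)$. Thus
\[
m_Q=\mu(Q)\ \text{ if }k=0,\qquad m_Q=\pi(x\in Q,\ \|x-y\|<r_k)\ \text{ if }k\geqslant1.
\]
Let $w_Q=1+\|z_Q\|$ if $k=0$, and $w_Q=2^{-k}$ otherwise. Finally, set
\[
\beta=\min\Big(\frac12,\frac2{d-1}\Big),\qquad L_n=\begin{cases}\log n&\text{if }d=5,\\1&\text{otherwise.}\end{cases}
\]

\begin{proposition}\label{prop:master}
For any optimal plan $\pi$,
\[
\E|\Wn-W|\leqslant\frac C{\sqrt n}+CL_n\sum_{k\geqslant0}\sum_{Q\in\Q_k}w_Q\min\big(m_Q,\ m_Q^{1-\beta}n^{-\beta}\big).
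\]
\end{proposition}

This has the form of the dyadic bounds of \citet{dudley} and \citet{fg}. The difference is that a unit of mass stops contributing once the cubes are smaller than the distance it travels. Optimal plans have also been cut into pieces by \citet{sh}, in order to handle unbounded supports.

\section{Asymptotic properties}\label{sec:asymptotic}

We now combine Proposition~\ref{prop:master} with the margin condition.

\subsection{Rates of convergence}

\begin{theorem}\label{th:rates}
Let Assumption~\ref{ass:margin} hold, and let $\beta'=(1+\alpha)/(d+\alpha)$. If $\beta'\neq\beta$, then
\[
\E|\Wn-W|\leqslant CL_n\,n^{-\min(\beta,\beta')}.
\]
If $\beta'=\beta$, the same bound holds with an additional factor $\log n$.
\end{theorem}

As $\alpha$ tends to $0$, one recovers the classical exponent $1/d$. Taking $\alpha$ large gives the next result.

\begin{corollary}\label{cor:separated}
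If the supports of $\mu$ and $\nu$ are at positive distance, or if $\nu$ is a nontrivial translate of $\mu$, then
\[
\E|\Wn-W|\leqslant C\begin{cases}n^{-1/2}&\text{if }d\leqslant4,\\ n^{-1/2}\log n&\text{if }d=5,\\ n^{-2/(d-1)}&\text{if }d\geqslant6.\end{cases}
\]
\end{corollary}

For $d\geqslant5$, this is polynomially faster than the rate $n^{-2/d}$, which is sharp for the quadratic cost \citep{manole}.

\subsection{Limit laws}

Let $\mathbb G$ be the centered Gaussian process on $\F^\star$ with covariance $\Cov_\mu(f,g)$ in the one-sample case, and $\Cov_\mu(f,g)+\Cov_\nu(f,g)$ in the two-sample case.

\begin{theorem}\label{th:clt}
Let $d\in\{2,3,4\}$, and let Assumption~\ref{ass:margin} hold with $\alpha>d-2$. Then $\mathbb G$ has a continuous version, and
\[
\sqrt n\,(\Wn-W)\to\max_{f\in\F^\star}\mathbb G(f)\quad\text{in distribution.}
\]
\end{theorem}

The limit has the same form as in \citet{sommerfeld} and \citet{hkms}. In the plane, any positive margin exponent suffices. The margin condition also determines the gradient of the optimal discriminators, which leads to a normal limit.

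\begin{corollary}\label{cor:normal}
In the setting of Theorem~\ref{th:clt}, suppose that $\mu$ is equivalent to the Lebesgue measure on a connected open set. Then $\sigma^2=\Var\mathbb G(f)$ is positive and does not depend on $f\in\F^\star$, and $\sqrt n(\Wn-W)$ converges in distribution to $N(0,\sigma^2)$. Moreover, $\sigma^2$ is consistently estimated by $\hat\sigma_n^2=\Var_{\mu_n}(\hat f_n)$ in the one-sample case, and by $\hat\sigma_n^2=\Var_{\mu_n}(\hat f_n)+\Var_{\nu_n}(\hat f_n)$ in the two-sample case.
\end{corollary}

Thus $\Wn\pm z\hat\sigma_n/\sqrt n$, with $z$ a normal quantile, is an asymptotically exact confidence interval for $W$ itself. In the two-sample case, $\hat\sigma_n$ is computed from a solution of the dual linear program that defines $\Wn$.

\section{Overlapping densities}\label{sec:overlap}

When $\mu$ and $\nu$ overlap, the most familiar optimal plan leaves their common mass in place, and therefore violates Assumption~\ref{ass:margin}. We show in this section that another optimal plan moves this mass, provided the two densities separate at a polynomial speed.

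\begin{assumption}[Crossing]\label{ass:crossing}
The measures $\mu$ and $\nu$ have bounded densities $p$ and $q$, which vanish almost everywhere outside a bounded open set $U$. For all $t\in(0,1]$, one has $|\{x:\dist(x,\partial U)\leqslant t\}|\leqslant Ct$. The function $p-q$ is continuous on $U$ and, for some $\theta\geqslant1$,
\[
|p(x)-q(x)|\geqslant c\,\delta(x)^\theta\quad\text{for all }x\in U,\qquad\text{where }\delta(x)=\dist(x,\R^d\setminus U).
\]
\end{assumption}

For example, let $p$ and $q$ be bounded densities on an open box $\Omega$, and take $U=\Omega\cap\{p\neq q\}$. Suppose that $p-q$ extends to a $C^1$ function near $\overline\Omega$ whose gradient does not vanish on its zero set. Then the assumption holds with $\theta=1$, and we say that the densities cross transversally. It also holds for some $\theta$ whenever $p-q$ extends to a nonzero real-analytic function on a connected neighborhood of $\overline\Omega$. This follows from the inequality of \citet{loj} and the volume bounds for neighborhoods of analytic sets \citep{yc}.

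We set $\gamma=1/(1+\theta)$ and $U_t=\{x:t<\delta(x)\leqslant2t\}$.

\begin{proposition}\label{prop:relay}
Let Assumption~\ref{ass:crossing} hold. There exists an optimal plan $\pi$ such that, for all $r\in(0,1/2]$ and $t\geqslant8r$,
\begin{equation}\label{eq:shell}
\pi(x\in U_t,\ \|x-y\|\leqslant r)\leqslant C\,r\,t^{-\theta}\log(1/r).
\end{equation}
This plan satisfies Assumption~\ref{ass:margin} for every $\alpha\in(0,\gamma)$.
\end{proposition}

To build the plan, we transport $(p-q)_+$ to $(q-p)_+$ along segments, and we insert the common mass $\min(p,q)$ as random relay points on these segments. Each point then moves to the next one, which leaves the total cost unchanged. The lengths of the steps are controlled by a lower bound on the transport density of \citet{eg}.

\begin{theorem}\label{th:overlap}
Let Assumption~\ref{ass:crossing} hold.
\begin{enumerate}[$(i)$]
\item If $d=2$, the conclusion of Theorem~\ref{th:clt} holds. If, in addition, $\mu$ is equivalent to the Lebesgue measure on a connected open set, the conclusions of Corollary~\ref{cor:normal} hold.
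\item If $d\geqslant3$, then $\E|\Wn-W|\leqslant C(\log n)^3\,n^{-(1+\gamma)/d}$.
\end{enumerate}
\end{theorem}

In particular, the empirical Wasserstein distance between any two distinct densities that are real-analytic on a closed square is asymptotically normal. For transversal densities, statement $(ii)$ gives the rate $n^{-3/(2d)}$ up to logarithms, which is nearly parametric in dimension three.

\section{Understanding the role of the dimension}\label{sec:lower}

The estimator is biased upwards, because a discriminator can exploit the holes in the sample. To do so inside a region, it must give up the reward earned from the mass that flows through this region. The next lemma quantifies the trade-off. We let $v_d=|B(0,1)|$.

\begin{lemma}\label{lem:slab}
Let $\mu$ be supported in $\R\times[0,1]^{d-1}$, and suppose that there is a coupling $(X,Y)$ of $\mu$ and $\nu$ such that $Y-X$ is a nonnegative multiple of $e_1$. Let $I$ be an open interval of length $w$ such that $\mu$ has a density with values in $[b/3,b]$ on $I\times[0,1]^{d-1}$, where $b>0$. Set
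\[
\eta=(2nbv_d)^{-1/d},\qquad\Phi=\E\,\big|[X\cdot e_1,Y\cdot e_1]\cap I\big|.
\]
If $\eta\leqslant w/4$, then $\E W_1(\mu_n,\nu)-W\geqslant bw\eta/12-2\Phi$.
\end{lemma}

\begin{theorem}\label{th:lower}
In each of the following statements, the pair $(\mu,\nu)$ does not depend on $n$, the supports are bounded, $\mu$ is equivalent to the Lebesgue measure on a box, and the bound holds for all $n$ large enough.
\begin{enumerate}[$(i)$]
\item If $\mu$ is uniform on $[0,1]^d$ and $\nu$ is its translate by $2e_1$, then $\E\Wn-W\geqslant cn^{-2/(d-1)}$.
\item For every $\alpha>0$, there is a pair satisfying Assumption~\ref{ass:margin} with exponent $\alpha$ such that $\E\Wn-W\geqslant c(n\log^2n)^{-(1+\alpha)/(d+\alpha)}$.
\item For every $\theta\geqslant1$, there is a pair satisfying Assumption~\ref{ass:crossing} with exponent $\theta$ such that $\E\Wn-W\geqslant cn^{-(1+\gamma)/d}$. For $\theta=1$, the densities are positive polynomials on a box and cross transversally.
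\end{enumerate}
\end{theorem}

In these examples, the lower bound of Proposition~\ref{prop:reduction} and the ordinary central limit theorem also give $\E|\Wn-W|\geqslant cn^{-1/2}$. Hence the exponents in Theorem~\ref{th:rates} and Theorem~\ref{th:overlap} are optimal, and Corollary~\ref{cor:separated} is sharp up to constants for $d\neq5$.

Theorem~\ref{th:lower} also delimits the central limit theorem. For bounded supports, the Efron--Stein inequality gives $\Var(\sqrt n\,\Wn)\leqslant C$. If $\sqrt n(\Wn-W)$ converges in distribution, it is therefore bounded in $L^2$, and its mean converges to the mean of the limit. This has three consequences. By $(i)$, there is no centered normal limit for two disjoint cubes when $d\geqslant5$. By $(ii)$, the sequence can tend to infinity in probability when $\alpha<d-2$. By $(iii)$, smoothness and transversality do not guarantee a centered normal limit when $d=3$, so Theorem~\ref{th:overlap}$(i)$ is specific to the plane.

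We have not determined the exact logarithmic factors, nor treated the boundary case $\alpha=d-2$. Our assumptions also exclude the case $\mu=\nu$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:entropy}}

After translating, rescaling, and subtracting a constant from $f$, we may assume that the closure of $Q$ is $K=[-1/2,1/2]^d$ and that the functions of interest are
\[
u(x)=\min_{\|h\|=\sqrt d}\big[f(h)+\|x-h\|\big],\qquad f\in\F.
\]
They are $1$-Lipschitz, and bounded by $3\sqrt d$ on $K$. We claim that
\begin{equation}\label{eq:boundary}
u(x)=\min_{z\in\partial K}\big[u(z)+\|x-z\|\big],\qquad x\in K.
\end{equation}
The left side is at most the right side because $u$ is $1$-Lipschitz. Conversely, let $h$ attain the minimum that defines $u(x)$, and let $z\in[x,h]\cap\partial K$. Then $u(z)+\|x-z\|\leqslant f(h)+\|z-h\|+\|x-z\|=u(x)$.

By \eqref{eq:boundary}, any two such functions satisfy $\sup_K|u-u'|=\sup_{\partial K}|u-u'|$. It is thus enough to cover their restrictions to each of the $2d$ faces of $K$.

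For $x\in K$ and $\|h\|=\sqrt d$, we have $\|x-h\|\geqslant1/2$, so the Hessian of $x\mapsto\|x-h\|$ is at most twice the identity. Therefore $u(x)-\|x\|^2$ is concave on $K$, as a minimum of concave functions. By \citet{bronshtein}, a class of uniformly bounded and uniformly Lipschitz convex functions on an $m$-dimensional cube satisfies $\log\mathscr N(\varepsilon,\cdot)\leqslant C\varepsilon^{-m/2}$. We apply this on each face, with $m=d-1$, and multiply the covering numbers.

\subsection{Proof of Proposition~\ref{prop:master}}

For $Q\in\Q_k$, let $B_Q=\{(x,y):x\in Q,\ \kappa(x,y)=k\}\subseteq A_Q$. Let $z_Q'$ be the center of the parent of $Q$ if $k\geqslant1$, and $z_Q'=0$ if $k=0$. Define
\[
D_Qf(x,y)=\big(f(z_Q)-f(z_Q')\big)\one_{A_Q}(x,y)+\big(T_Qf(x)-f(z_Q)\big)\one_{B_Q}(x,y).
\]
Telescoping along the cubes that contain $x$ gives
\begin{equation}\label{eq:decomp}
Tf=\sum_{k\geqslant0}\sum_{Q\in\Q_k}D_Qf.
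\end{equation}
This is also true when $x=y$, by continuity of $f$. By Lemma~\ref{lem:entropy}, $|D_Qf|\leqslant Cw_Q\one_{A_Q}$. Since $\sum_Qw_Q\one_{A_Q}(x,y)\leqslant C(1+\|x\|)$, the series can be integrated term by term.

We next show that
\begin{equation}\label{eq:block}
\E\sup_{f\in\F}|(\pi_n-\pi)(D_Qf)|\leqslant Cw_Q\min\big(m_Q,\ L_nm_Q^{1-\beta}n^{-\beta}\big).
\end{equation}
The first bound follows from $|D_Qf|\leqslant Cw_Q\one_{A_Q}$. For the second, Lemma~\ref{lem:entropy} shows that $\mathscr D_Q=\{D_Qf/w_Q:f\in\F\}$ is bounded by a constant $C_0\geqslant1$ and satisfies
\begin{equation}\label{eq:blockentropy}
1+\log\mathscr N(\varepsilon,\mathscr D_Q)\leqslant C\varepsilon^{-(d-1)/2},\qquad0<\varepsilon\leqslant C_0.
\end{equation}
Indeed, the first term of $D_Qf/w_Q$ adds only one bounded real parameter. For any points $\xi_1,\ldots,\xi_N$ with $1\leqslant N\leqslant n$, and independent random signs $s_i$, Dudley's chaining bound gives
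\[
\E\sup_{u\in\mathscr D_Q}\Big|\sum_{i=1}^Ns_iu(\xi_i)\Big|\leqslant C\inf_{0<\eta\leqslant C_0}\Big(N\eta+\sqrt N\int_\eta^{C_0}\varepsilon^{-(d-1)/4}\dd\varepsilon\Big)\leqslant CL_nN^{1-\beta},
\]
where we took $\eta=N^{-\beta}$. Now let $N$ be the number of sample pairs that fall in $A_Q$. By symmetrization \citep[Lemma~2.3.1]{vw}, the left side of \eqref{eq:block} is at most $Cw_QL_n\E N^{1-\beta}/n$. Jensen's inequality gives $\E N^{1-\beta}\leqslant(nm_Q)^{1-\beta}$, which proves \eqref{eq:block}.

By Proposition~\ref{prop:reduction}, $|\Wn-W|\leqslant\sup_{\F}|H_n|$. We conclude by summing \eqref{eq:block} over $Q$. In the two-sample case, we use the same bound for $\pi_n'$, together with $\E|(\pi_n'-\pi)\Delta|\leqslant C/\sqrt n$.

\subsection{Proof of Theorem~\ref{th:rates}}

Write $u_Q=1+\|z_Q\|$, and note that $\sum_{Q\in\Q_k}u_Q^{-d-1}\leqslant C2^{kd}$. Since $\beta\leqslant1/2$, H\"older's inequality and the moment assumption give
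\begin{equation}\label{eq:level0}
\sum_{Q\in\Q_0}w_Qm_Q^{1-\beta}\leqslant\Big(\sum_{Q\in\Q_0}u_Q^{-d-1}\Big)^\beta\Big(\sum_{Q\in\Q_0}u_Q^{d+3}m_Q\Big)^{1-\beta}\leqslant C.
\end{equation}
For $k\geqslant1$, Assumption~\ref{ass:margin} yields $\sum_{Q\in\Q_k}u_Q^{d+1}m_Q\leqslant C2^{-k\alpha}$. In the same way,
\begin{equation}\label{eq:levelk}
\sum_{Q\in\Q_k}m_Q^{1-\beta}\leqslant\Big(\sum_{Q\in\Q_k}u_Q^{-d-1}\Big)^\beta\Big(\sum_{Q\in\Q_k}u_Q^{d+1}m_Q\Big)^{1-\beta}\leqslant C2^{kd\beta-k\alpha(1-\beta)}.
\end{equation}
With $s_k=2^{k(d+\alpha)}$, the double sum in Proposition~\ref{prop:master} is therefore at most
\[
C\sum_{k\geqslant0}s_k^{-\beta'}\min\big(1,(s_k/n)^\beta\big)\leqslant Cn^{-\beta}\sum_{k:s_k\leqslant n}s_k^{\beta-\beta'}+Cn^{-\beta'}.
\]
The last sum is $O(1)$ if $\beta<\beta'$, $O(\log n)$ if $\beta=\beta'$, and $O(n^{\beta-\beta'})$ if $\beta>\beta'$. This proves the theorem.

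\subsection{Proof of Theorem~\ref{th:clt}}

Here $\beta=1/2$ and $L_n=1$. By \eqref{eq:level0}, \eqref{eq:levelk}, and $\alpha>d-2$,
\begin{equation}\label{eq:summable}
\sum_Qw_Q\sqrt{m_Q}\leqslant C\sum_{k\geqslant0}2^{k(d-2-\alpha)/2}<\infty.
\end{equation}
We first show that $f\mapsto\sqrt n(\pi_n-\pi)(Tf)$ is asymptotically equicontinuous on $(\F,\|\cdot\|_*)$, by summing over blocks as in \citet{vdv}. A bounded class with $\int_0^1\sqrt{\log\mathscr N(\varepsilon,\cdot)}\,\dd\varepsilon<\infty$ is Donsker, by the bracketing central limit theorem \citep[Section~2.5.2]{vw}. By \eqref{eq:blockentropy}, this applies to each $\mathscr D_Q$, because $(d-1)/2<2$. The map $f\mapsto D_Qf$ is Lipschitz from $\|\cdot\|_*$ to the supremum norm. Hence each process $f\mapsto\sqrt n(\pi_n-\pi)(D_Qf)$ is asymptotically equicontinuous, and so is any finite sum of them. By \eqref{eq:block}, the cubes outside a finite family $\mathscr R$ contribute to \eqref{eq:decomp} a process whose expected supremum is at most $C\sum_{Q\notin\mathscr R}w_Q\sqrt{m_Q}$, for every $n$. By \eqref{eq:summable}, this can be made arbitrarily small, and the claim follows.

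The same holds for $\pi_n'$, and the term that involves $\Delta$ does not depend on $f$. So $Z_n=\sqrt nH_n$ is asymptotically equicontinuous. Since $|Tf(x,y)|\leqslant C(1+\|x\|)$, its paths are continuous by dominated convergence, and its finite-dimensional distributions obey the central limit theorem. Therefore $Z_n$ converges in distribution, in the space of continuous functions on $\F$, to a centered Gaussian process $Z$. By Proposition~\ref{prop:reduction}, the restriction of $Z$ to $\F^\star$ is a version of $\mathbb G$.

For $\varepsilon>0$, let $\F_\varepsilon=\{f\in\F:\mu f-\nu f\geqslant W-\varepsilon\}$. These compact sets decrease to $\F^\star$ as $\varepsilon\downarrow0$. By optimality of $\hat f_n$,
\begin{equation}\label{eq:nearopt}
\mu\hat f_n-\nu\hat f_n\geqslant W-2W_1(\mu_n,\mu)-2W_1(\nu_n,\nu),
\end{equation}
and the right side tends to $W$ almost surely. By Proposition~\ref{prop:reduction}, with probability tending to one,
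\[
\max_{\F^\star}Z_n\leqslant\sqrt n\,(\Wn-W)\leqslant\max_{\F_\varepsilon}Z_n.
\]
The difference between the two bounds converges in distribution to $\max_{\F_\varepsilon}Z-\max_{\F^\star}Z$. By continuity of $Z$ and compactness, this tends to $0$ almost surely as $\varepsilon\downarrow0$. Thus $\sqrt n(\Wn-W)-\max_{\F^\star}Z_n$ tends to $0$ in probability, and the continuous mapping theorem completes the proof.

\subsection{Proof of Corollary~\ref{cor:normal}}

Let $\Omega$ be the connected open set, and let $f\in\F^\star$. By Rademacher's theorem and Assumption~\ref{ass:margin}, for $\pi$-almost every $(x,y)$, the function $f$ is differentiable at $x$ and $y\neq x$. By \eqref{eq:slack}, $f$ decreases at unit speed along $[x,y]$. As $\|\nabla f(x)\|\leqslant1$, this forces $\nabla f(x)=(x-y)/\|x-y\|$.

Any two elements of $\F^\star$ thus have the same gradient almost everywhere on $\Omega$, and so differ by a constant on $\Omega$. By \eqref{eq:slack}, they differ by the same constant $\nu$-almost everywhere. It follows that the continuous process $\mathbb G$ is almost surely constant on $\F^\star$, and its maximum has distribution $N(0,\sigma^2)$. Since $\|\nabla f\|=1$ almost everywhere on $\Omega$, we have $\sigma^2\geqslant\Var_\mu(f)>0$.

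For $f,g\in\F$, both $|f-g|$ and $|f^2-g^2|$ are bounded at $x$ by $2\|f-g\|_*(1+\|x\|)^3$. So $f\mapsto\Var_\mu(f)$ is continuous and, by compactness and the law of large numbers, $\sup_{f\in\F}|\Var_{\mu_n}(f)-\Var_\mu(f)|\to0$ almost surely. The same is true for $\nu$. By \eqref{eq:nearopt} and compactness, the distance from $\hat f_n$ to $\F^\star$ tends to $0$ almost surely. Hence $\hat\sigma_n^2\to\sigma^2$.

\subsection{Proof of Proposition~\ref{prop:relay}}

Let $M$ be a bound on $p$ and $q$, and let $\rho$ be the measure with density $\min(p,q)$. Let $\pi_0$ be an optimal plan between the measures with densities $(p-q)_+$ and $(q-p)_+$. Their difference is $\mu-\nu$. By duality, $\pi_0$ has cost $W$, and \eqref{eq:slack} holds on its support for a fixed $f\in\F^\star$. For $x\in U$, the continuous function $p-q$ does not vanish on $B(x,\delta(x))$, so it has constant sign there. Therefore
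\begin{equation}\label{eq:length}
\|x-y\|\geqslant\max(\delta(x),\delta(y))>0\qquad\pi_0\text{-almost everywhere.}
\end{equation}
We write $e=(y-x)/\|y-x\|$. Since $U$ is bounded, the volume bound of Assumption~\ref{ass:crossing} extends to any bounded range of $t$. The proof has four steps.

\paragraph{Step 1: sliding along the segments.}
Let $\pi_1\leqslant\pi_0$ be a measure carried by pairs with $\|x-y\|\geqslant\ell$, whose first marginal has density at most $s$. We claim that, for $0\leqslant v\leqslant\ell/2$,
\begin{equation}\label{eq:slide}
\text{the image of $\pi_1$ under $(x,y)\mapsto x+ve$ has density at most }s(1-v/\ell)^{-d}.
\end{equation}
Estimates of this kind are classical \citep{cfm,santambrogio}, and we include the argument. Let $(x,y)$ and $(x',y')$ be pairs in the support of $\pi_0$, with lengths at least $\ell$ and directions $e$ and $e'$. Since $f(x+\ell e)=f(x)-\ell$,
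\[
f(x')\leqslant f(x)-\ell+\|x'-x-\ell e\|\leqslant f(x)-e\cdot(x'-x)+\frac{\|x'-x\|^2}{2\ell}.
\]
Adding the symmetric inequality gives $(e-e')\cdot(x-x')\geqslant-\|x-x'\|^2/\ell$. By the Cauchy--Schwarz inequality,
\[
\|(x+ve)-(x'+ve')\|\geqslant(1-v/\ell)\|x-x'\|.
\]
The starting points that are sent into a Borel set $A$ thus form the image of a subset of $A$ under a $(1-v/\ell)^{-1}$-Lipschitz map. Their outer Lebesgue measure is at most $(1-v/\ell)^{-d}|A|$, which proves \eqref{eq:slide}. By symmetry, the same statement holds for the second marginal and the map $(x,y)\mapsto y-ve$.

\paragraph{Step 2: a lower bound on the transport density.}
Define the finite measure
\[
\zeta(A)=\int\operatorname{length}(A\cap[x,y])\,\pi_0(\dd x,\dd y),
\]
and let $a$ be the density of its absolutely continuous part. Fix $x_0\in U$, and set $\ell=\delta(x_0)/3$ and $B=B(x_0,\ell)$. Suppose that $p>q$ on $B$, the other case being symmetric. Then $p-q\geqslant s$ on $B$, with $s=c\ell^\theta$. The measure
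\[
\pi_1=\frac{s\one_B(x)}{p(x)-q(x)}\,\pi_0\leqslant\pi_0
\]
has first marginal density $s\one_B$. By \eqref{eq:length}, it is carried by pairs of length at least $\ell$.

Let $0<\tau\leqslant\ell/2$. Average the images in \eqref{eq:slide} over $v\in[0,\tau]$, and call $g$ the density of the result. Then $a\geqslant\tau g$ almost everywhere. Moreover, $g\leqslant s(1+C\tau/\ell)$, $g$ vanishes outside $B(x_0,\ell+\tau)$, and $\int g=s|B|$. Consequently,
\[
\int_B(s-g)_+=\int(g-s\one_B)_+\leqslant Cs|B|\tau/\ell.
\]
By Markov's inequality, $|B\cap\{a\leqslant s\tau/2\}|\leqslant C|B|\tau/\ell$. In other words,
\begin{equation}\label{eq:smalla}
|B\cap\{a\leqslant h\}|\leqslant C|B|\,h\,\ell^{-1-\theta}\qquad\text{for all }h>0,
\end{equation}
the bound being trivial when $h>s\ell/4$. In particular, $a>0$ almost everywhere on $U$. As $\ell$ is bounded above, \eqref{eq:smalla} also gives, for $r\leqslant1/2$,
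\[
\int_B\min(1,r/a)\leqslant|B|\int_0^1\min\Big(1,\frac{Cr}{v\ell^{1+\theta}}\Big)\dd v\leqslant C|B|\,r\,\ell^{-1-\theta}\log(1/r).
\]
Take a maximal $(t/3)$-separated subset $\{x_j\}$ of $U_t$. The balls $B(x_j,\delta(x_j)/3)$ cover $U_t$. The balls $B(x_j,t/6)$ are disjoint and lie within distance $3t$ of $\partial U$, so the covering balls have total volume at most $Ct$. We conclude that
\begin{equation}\label{eq:integral}
\int_{U_t}\min(1,r/a)\leqslant C\,r\,t^{-\theta}\log(1/r).
\end{equation}

\paragraph{Step 3: the relay plan.}
Choose a finite Borel function $\lambda\geqslant0$ that equals $\min(p,q)/a$ Lebesgue-almost everywhere on $U$, and vanishes outside $U$ and on a null set carrying the singular part of $\zeta$. Then $\lambda\zeta=\rho$. On each segment $[x,y]$, draw a Poisson process with intensity $\lambda$ per unit length. Since $\int\lambda\,\dd\zeta\leqslant1$, its total intensity is finite for $\pi_0$-almost every segment. Call its points relays, list them as $z_1,\ldots,z_N$ from $x$ to $y$, and set $z_0=x$ and $z_{N+1}=y$. The pairs $(z_i,z_{i+1})$ are called steps. Define
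\[
\pi(A)=\int\E\sum_{i=0}^N\one_A(z_i,z_{i+1})\,\pi_0(\dd x,\dd y).
\]
The mean measure of the relays, integrated against $\pi_0$, is $\lambda\zeta=\rho$. Hence the marginals of $\pi$ have densities $(p-q)_++\min(p,q)=p$ and $(q-p)_++\min(p,q)=q$. The lengths of the steps add up to $\|x-y\|$, so $\pi$ has cost $W$ and is optimal.

\paragraph{Step 4: counting the short steps.}
Let $t\geqslant8r$ and $V=U_{t/2}\cup U_t\cup U_{2t}$. A step of length at most $r$ that starts in $U_t$ has both endpoints in $V$.

Suppose first that both endpoints are relays. Charge the step to an endpoint $z$ at which $\lambda$ is largest. Each relay is charged at most twice. A charged relay $z$ has another relay $z'$ within distance $r$ such that $\lambda(z')\leqslant\lambda(z)$. The part of the segment where such a $z'$ can lie has total intensity at most $2r\lambda(z)$. We use Mecke's formula \citep[Theorem~4.1]{lp}: a Poisson process $\Pi$ with diffuse intensity measure $\Lambda$ satisfies $\E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\E F(z,\Pi)\Lambda(\dd z)$ for measurable $F\geqslant0$. After integration against $\pi_0$, it shows that these steps have $\pi$-mass at most
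\[
2\int_V\min(1,2r\lambda)\,\dd\rho.
\]

Suppose next that one endpoint of the step is an end of the segment. By \eqref{eq:length}, the segment has length at least $t/2\geqslant4r$. The other endpoint is then a relay in $V$ within distance $r$ of that end, and distinct steps of this kind give distinct relays. The relays in $V$ with $\lambda>1/r$ have total mass $\rho(V\cap\{\lambda>1/r\})$. For the remaining ones, we apply \eqref{eq:slide} from both ends, with $\ell=4r$ and $s=M$, and integrate over $v\in[0,r]$. Their mass is at most
\[
2^{d+1}Mr\int_{V\cap\{\lambda\leqslant1/r\}}\lambda(z)\,\dd z.
\]

Since $\rho$ has density at most $M$ and $\lambda\leqslant M/a$ almost everywhere on $U$, each of these three quantities is at most $C\int_V\min(1,r/a)$. Thus \eqref{eq:shell} follows from \eqref{eq:integral}.

Finally, let $t_0=8r^\gamma\geqslant8r$. We have $\mu(\delta\leqslant t_0)\leqslant Ct_0$. Summing \eqref{eq:shell} over $t=2^jt_0$, $j\geqslant0$, and using $1-\gamma\theta=\gamma$, we obtain
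\begin{equation}\label{eq:globalmargin}
\pi(\|x-y\|\leqslant r)\leqslant Cr^\gamma\log(1/r),\qquad0<r\leqslant1/2.
\end{equation}
As $U$ is bounded, Assumption~\ref{ass:margin} holds for every $\alpha\in(0,\gamma)$.

\subsection{Proof of Theorem~\ref{th:overlap}}

Statement $(i)$ follows from Proposition~\ref{prop:relay}, Theorem~\ref{th:clt}, and Corollary~\ref{cor:normal}.

For $(ii)$, we apply Proposition~\ref{prop:master} to the plan of Proposition~\ref{prop:relay}. The finitely many levels with $r_k>1/2$ contribute at most $Cn^{-\beta}$ to the double sum. Consider any other level $k$, and let $r=r_k$ and $t_0=8r^\gamma$. Split $U$ into the set $U\cap\{\delta\leqslant t_0\}$, to which we assign the scale $t=t_0$, and the shells $U_t$ with $t=2^jt_0$, $j\geqslant0$. At most $Ck$ of these pieces are nonempty.

A piece of scale $t$ meets at most $Ctr^{-d}$ cubes of $\Q_k$, since these cubes lie within distance $3t$ of $\partial U$. The pairs of length at most $r$ that start in this piece have mass at most $Ckrt^{-\theta}$. For the shells this is \eqref{eq:shell}, and for the first piece it follows from $\mu(\delta\leqslant t_0)\leqslant Ct_0\leqslant Crt_0^{-\theta}$. By subadditivity of $m\mapsto m^{1-\beta}$ and H\"older's inequality,
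\[
\sum_{Q\in\Q_k}m_Q^{1-\beta}\leqslant C\sum_{\text{pieces}}(tr^{-d})^\beta(krt^{-\theta})^{1-\beta}\leqslant Ck^2r^{\gamma-d\beta}.
\]
In the last inequality, we bounded each term by its value at $t=t_0$, which is allowed because $\beta-\theta(1-\beta)\leqslant0$. Together with \eqref{eq:globalmargin}, this shows that level $k$ contributes at most
\[
Ck^2\,2^{-k(1+\gamma)}\min\big(1,(2^{kd}/n)^\beta\big).
\]
For $d\geqslant4$, we have $d\beta>3/2\geqslant1+\gamma$, so the sum over $k$ is at most $C(\log n)^2n^{-(1+\gamma)/d}$, and the factor $L_n$ adds at most one logarithm. For $d=3$, we have $d\beta\geqslant1+\gamma$ and $L_n=1$, and the sum is at most $C(\log n)^3n^{-(1+\gamma)/d}$. In both cases $n^{-1/2}\leqslant n^{-\beta}\leqslant n^{-(1+\gamma)/d}$, so the remaining terms are absorbed.

\subsection{Proof of Lemma~\ref{lem:slab}}

The discriminator $x\mapsto-x\cdot e_1$ shows that $W=\E(Y-X)\cdot e_1$. Let $\varphi:\R\to\R$ be continuous, with slope $0$ on $I$ and slope $-1$ elsewhere, and let $f_0(x)=\varphi(x\cdot e_1)$. Then $\mu f_0-\nu f_0=W-\Phi$. Denoting the sample from $\mu$ by $X_1,\ldots,X_n$, set
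\[
g(x)=\min\Big(\min_i\|x-X_i\|,\ \dist(x\cdot e_1,\R\setminus I)\Big).
\]
The function $f_0-g$ is continuous. It is $1$-Lipschitz on the slab $I\times\R^{d-1}$, where $f_0$ is constant, and on the two remaining half-spaces, where $g=0$. It is therefore $1$-Lipschitz on $\R^d$. We have $\mu_ng=0$. Since $g$ is $1$-Lipschitz and vanishes outside the slab, the coupling also gives $\nu g\geqslant\mu g-\Phi$. Using $f_0-g$ in \eqref{eq:dual} and taking expectations,
\[
\E W_1(\mu_n,\nu)\geqslant W-2\Phi+\E\,\mu g.
\]
If $x\cdot e_1$ lies in the middle half of $I$, then $B(x,\eta)$ is contained in the slab and has $\mu$-mass at most $bv_d\eta^d=1/(2n)$. Hence $g(x)\geqslant\eta$ with probability at least $1/2$. These points $x$ have $\mu$-mass at least $bw/6$, so $\E\,\mu g\geqslant bw\eta/12$.

\subsection{Proof of Theorem~\ref{th:lower}}

By \eqref{eq:dual} and Jensen's inequality, $\E W_1(\mu_n,\nu_n)\geqslant\E W_1(\mu_n,\nu)$. It is thus enough to treat the one-sample case.

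\paragraph{Statement $(i)$.}
Here $W=2$. Write $x=(x_1,x')\in\R\times\R^{d-1}$. For $x$ and $y$ in the supports of $\mu$ and $\nu$,
\[
\|x-y\|-(y_1-x_1)=\frac{\|x'-y'\|^2}{\|x-y\|+y_1-x_1}\geqslant c\|x'-y'\|^2.
\]
Integrating against an optimal plan between $\mu_n$ and $\nu$, and taking expectations, we get
\[
\E W_1(\mu_n,\nu)\geqslant2+c\,\E\int_{[0,1]^{d-1}}\min_i\|y'-X_i'\|^2\,\dd y'.
\]
For $c$ small, any $n$ balls of radius $cn^{-1/(d-1)}$ cover at most half of $[0,1]^{d-1}$. The claim follows.

\paragraph{Statement $(ii)$.}
For $k\geqslant1$, let $I_k=(1/(k+1),1/k)$, with length $w_k=1/(k(k+1))$. Let $\mu$ have constant density $b_k$ on $I_k\times[0,1]^{d-1}$, where $b_kw_k=(2^\alpha-1)2^{-k\alpha}$. Let $\nu$ be the image of $\mu$ under the map that translates the $k$th slab by $2^{-k}e_1$. The discriminator $-x_1$ shows that this plan is optimal, and it satisfies Assumption~\ref{ass:margin} with exponent $\alpha$.

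We apply Lemma~\ref{lem:slab} to $I_k$. Only the slabs of index $j\geqslant k$ send mass through $I_k$, so
\[
\Phi\leqslant\sum_{j\geqslant k}b_jw_j2^{-j}\leqslant2b_kw_k2^{-k}.
\]
With $\eta_k=(2nb_kv_d)^{-1/d}$, the quantity $(2^k\eta_k)^d$ is comparable to $2^{k(d+\alpha)}/(nk^2)$. Let $k$ be the smallest index such that $2^k\eta_k\geqslant96$. For $n$ large, minimality gives $2^k\eta_k\leqslant C$. Hence $2^{k(d+\alpha)}$ is comparable to $n\log^2n$, and $\eta_k\leqslant w_k/4$. The lemma yields
\[
\E W_1(\mu_n,\nu)-W\geqslant4b_kw_k2^{-k}\geqslant c(n\log^2n)^{-(1+\alpha)/(d+\alpha)}.
\]

\paragraph{Statement $(iii)$.}
On $\Omega=(-1,1)\times(0,1)^{d-1}$, let $q=1/2$ and $p(x)=1/2+\psi'(x_1)$, where
\[
\psi(s)=\varepsilon|s|^{1+\theta}(1-s^2)
\]
and $\varepsilon\in(0,1/64]$ is small enough that $|\psi'|\leqslant1/4$ on $[-1,1]$. On this interval, $\psi'$ vanishes to order $\theta$ at $0$, has simple zeros at $\pm\sqrt{(1+\theta)/(3+\theta)}$, and has no other zero. So Assumption~\ref{ass:crossing} holds with $U=\Omega\cap\{p\neq q\}$. For $\theta=1$, the density $p$ is a polynomial and the crossing is transversal.

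The distribution functions of the first coordinates of $\mu$ and $\nu$ differ by $\psi\geqslant0$. Couple these coordinates monotonically and leave the others fixed. Then $Y-X$ is a nonnegative multiple of $e_1$, and $\mathbb P(X\cdot e_1\leqslant s<Y\cdot e_1)=\psi(s)$. We apply Lemma~\ref{lem:slab} with $b=3/4$, $w=\eta^\gamma$, and $I=(-w/2,w/2)$. For $n$ large, $I\subset(-1,1)$ and $\eta\leqslant w/4$. Since $\Phi=\int_I\psi\leqslant\varepsilon w^{2+\theta}=\varepsilon w\eta$, we conclude that
\[
\E W_1(\mu_n,\nu)-W\geqslant\frac{w\eta}{16}-2\varepsilon w\eta\geqslant\frac{\eta^{1+\gamma}}{32}\geqslant cn^{-(1+\gamma)/d}.
\]

\end{document}
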